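# A complete characterization of variation bounding in discrete-time Hankel operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the single-input single-output discrete-time systems of finite order $n$ whose Hankel operator maps inputs with at most $k-1$ sign changes to outputs with at most $k-1$ sign changes, for $1\le k\le n$. An exact description by compound systems was known only for the strict form of this property. We prove that the property holds if and only if the $k-1$ dominant poles are real and nonnegative and $k$ explicit compound systems, each with $n-k+1$ inputs, are externally positive up to sign. No strictness or genericity is assumed. The total order of these systems is $\binom{n+1}{k}-1$, compared with $\sum_{r=1}^k\binom nr$ for the known strict test. We also determine all admissible pole configurations, including multiplicities.

## I. INTRODUCTION

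Systems that preserve the sign of their signals are among the best understood in control, because sign information can replace more expensive analysis [1], [2]. Total positivity theory [3] extends this idea to signals with a limited number of sign changes. Hankel and Toeplitz operators that diminish this number were described through compound systems in [4]. The weaker requirement that a single bound be preserved, called *variation bounding*, has been studied for autonomous systems [5] and for observability operators [6].

For Hankel operators, Grussler and Damm [7] showed that all minors of order $k$ share a sign as soon as those in the first $k$ rows do. Liu, Ashani and Grussler [8] combined this with Peña's criterion [9]. Their main theorem states that *strict* $(k-1)$-variation bounding is equivalent to the strict external positivity of $k$ generalized compound systems. For the non-strict property they give sufficient conditions. They also restrict the dominant poles for $k=2$ and leave general $k$ open. The non-strict case is not a routine limit. Dropping strictness from their theorem gives a false statement (Example 1), and for general matrices no small fixed set of minors is known to certify total nonnegativity [10].

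This paper settles the non-strict case for finite-dimensional single-input single-output systems of order $n\ge k$.

- Theorem 1 is a necessary and sufficient test by $k$ multi-input compound systems. Their total order is smaller than that in [8] whenever $k\ge2$.
- If $k\ge 2$ and the $k-1$ dominant poles are positive, then $2k-2$ single-input systems suffice (Corollary 1). The strict property needs $k$ of them and finitely many inequalities (Corollary 2).
- Theorem 2 describes exactly which lists of poles can occur.

We obtain our systems by cancelling the dominant poles one at a time. Removing a dominant pole was used for $k$-positive systems with distinct poles in [4, Theorems 2 and 5], and the resulting sequences are analogues of Hartman's principal solutions [11]. Lemma 3 follows the classical proof of Fekete's criterion (see [3]), and Lemma 4 uses the known kernel structure of Hankel matrices [12]. The main new step is Proposition 3, which identifies the only way in which vanishing consecutive minors can hide a minor of the wrong sign.

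Section II collects preliminaries and Section III contains the results. Examples follow in Section IV and conclusions in Section V.

## II. PRELIMINARIES

### A. Notations

We put $(i:j)=\{i,\dots,j\}$, which is empty for $i>j$. The determinant of $X$ is $|X|$, and $X_{[r]}$ is its matrix of $r$-minors. The Cauchy–Binet formula reads $(XY)_{[r]}=X_{[r]}Y_{[r]}$. Sequences are indexed by $t\ge1$ unless stated otherwise, and $(\sigma g)(t)=g(t+1)$. A polynomial of degree less than $k$ is identified with its coefficient vector in $\mathbb R^k$. Thus $q^{\mathsf T}e(\lambda)=q(\lambda)$ for $e(\lambda)=(1,\lambda,\dots,\lambda^{k-1})^{\mathsf T}$.

### B. Variation bounding maps

Let $S^-(u)$ be the number of sign changes of $u$ after deleting its zeros. Let $S^+(u)$ be the largest number obtainable by giving signs to the zeros. A linear map $X$ is *$(k-1)$-variation bounding* if $u\neq0$ and $S^-(u)\le k-1$ imply $S^-(Xu)\le k-1$. It is *strictly* so if they imply $S^+(Xu)\le k-1$.

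### C. Total Positivity Theory

A matrix is *(strictly) $k$-sign consistent* if its $k$-minors share a (strict) sign.

**Proposition 1** ([3, Ch. 5], see also [6, Propositions 2 and 4]). *Let $X\in\mathbb R^{N\times k}$ have rank $k<N$. Then $S^-(X\xi)\le k-1$ for all $\xi$ if and only if $X$ is $k$-sign consistent. Likewise, $S^+(X\xi)\le k-1$ for all $\xi\ne0$ if and only if $X$ is strictly $k$-sign consistent.*

Let vectors $x_i\in\mathbb R^k$ be indexed by a totally ordered set, and let $x_I$ be the matrix of the columns $x_i$, $i\in I$, in increasing order. For a fixed $\varepsilon\in\{\pm1\}$ and a $k$-set $I$, we call $[I]=\varepsilon|x_I|$ a *bracket*. Commas inside a bracket denote unions. Given a $(k-2)$-set $K$, put $\langle i,j\rangle=[K,i,j]$. For $i_1<i_2<i_3<i_4$ outside $K$, the Plücker relation is

$$\langle i_1,i_3\rangle\langle i_2,i_4\rangle=\langle i_1,i_2\rangle\langle i_3,i_4\rangle+\langle i_1,i_4\rangle\langle i_2,i_3\rangle.\tag{1}$$

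We also use the duality of complementary minors. If $Y$ has full row rank and the columns of $Z$ form a basis of $\ker Y$, then there is $\gamma\neq0$ such that all maximal minors satisfy

$$|Y_I|=\gamma\,(-1)^{\sum_{i\notin I}i}\,|Z_{I^c}|.\tag{2}$$

Here $I$ selects columns of $Y$ and its complement $I^c$ selects rows of $Z$.

### D. System Operators

Let $(A,b,c)$ be a real minimal realization of order $n$. Its impulse response is $g(t)=cA^{t-1}b$ for $t\geq 1$, and its transfer function is $G(z)=\sum_{t\ge1}g(t)z^{-t}$. The poles $\lambda_1,\dots,\lambda_n$ are listed with multiplicity by decreasing modulus, with ties ordered by decreasing real part. A system, possibly with several inputs, is *(strictly) externally positive* if all entries of its impulse response are nonnegative (positive) for $t\ge1$.

Let $\mathcal C^j(A,b)=[\,b\ \cdots\ A^{j-1}b\,]$ and $\mathcal O^j(A,c)=\mathcal C^j(A^{\mathsf T},c^{\mathsf T})^{\mathsf T}$. The $i\times j$ Hankel matrix with top left entry $g(t)$ is

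$$H_g(t,i,j)=\mathcal O^i(A,c)A^{t-1}\mathcal C^j(A,b).$$

The Hankel operator

$$(\mathcal H_gu)(t)=\sum_{\tau\ge1}g(t+\tau)u(-\tau),\qquad t\ge0,$$

acts on finitely supported inputs. For stable $A$, allowing all bounded inputs does not change the non-strict property, since $S^-$ is lower semicontinuous under pointwise limits.

For given $k$ we write $v_t=H_g(t,k,1)$ and $V_k(g)=[\,v_1\ v_2\ \cdots\,]$, so that $q^{\mathsf T}v_t=(q(\sigma)g)(t)$. For $k\le n$, the first $n$ columns of $V_k(g)$ have rank $k$. Two families of minors will be used:

$$M(s,t)=|\,v_s\ v_t\ v_{t+1}\cdots v_{t+k-2}\,|\quad(s<t),\qquad D(t)=M(t,t+1)=|H_g(t,k,k)|.$$

## III. MAIN RESULTS

Our starting point is the following reduction.

**Proposition 2** ([7], see also [8]). *$\mathcal H_g$ is (strictly) $k$-sign consistent if and only if $V_k(g)$ is.*

A standard smoothing argument connects this to variation bounding, with no independence assumption on the columns.

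**Lemma 1.** *For $1\le k\le n$, $\mathcal H_g$ is (strictly) $(k-1)$-variation bounding if and only if $V_k(g)$ is (strictly) $k$-sign consistent.*

*Proof.* Inputs supported on $(-k:-1)$ have at most $k-1$ sign changes and generate all outputs $\xi^{\mathsf T}V_k(g)$. Necessity therefore follows from Proposition 1.

Conversely, let $X=H_g(1,N,N)$ with $N>n$, and let $u\in\mathbb R^N\setminus\{0\}$ have $S^-(u)\le k-1$. Split $(1:N)$ into $k$ intervals on which $u$ does not change sign. Then $u=Q\xi$, where the $k$ columns of $Q$ are nonnegative, nonzero and supported on these intervals. In particular $0\ne Q_{[k]}\ge0$. In the strict case, $XQ$ is strictly $k$-sign consistent by Proposition 2, and Proposition 1 applies.

In the non-strict case, take $E_\eta=(\eta^{(i-j)^2})$ with $0<\eta<1$. All its minors are positive [3], so $(E_\eta Q)_{[k]}>0$. As $X_{[k]}\neq0$, the matrix $XE_\eta Q$ is $k$-sign consistent of rank $k$. Hence $S^-(XE_\eta u)\le k-1$, and we let $\eta\to0$. ∎

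Next, we lower $k$ by one. For $k\ge2$ and $f=(\sigma-\lambda)g$, let $w_t$ be the columns of $V_{k-1}(f)$. Subtracting $\lambda$ times each row from the next one gives, for every $(k-1)$-set $I$,

$$|\,v_I\ e(\lambda)\,|=(-1)^{k-1}|w_I|.\tag{3}$$

Thus $V_{k-1}(f)$ is $(k-1)$-sign consistent exactly when, for one choice of $v_\infty=\pm e(\lambda)$, all brackets $[I,\infty]$ are nonnegative. The index $\infty$ is placed after all integers.

**Lemma 2.** *Let $1\le k\le n$ and let $V_k(g)$ be $k$-sign consistent. Then $\lambda_1$ is real and nonnegative. If $k\ge2$, then $V_{k-1}((\sigma-\lambda_1)g)$ is $(k-1)$-sign consistent.*

*Proof.* Choose $\varepsilon$ so that all brackets are nonnegative, and put $\rho=|\lambda_1|$. By Proposition 1, $g$ has finitely many sign changes, so $\delta g(t)\ge0$ for large $t$ and some $\delta\in\{\pm1\}$.

If $\rho>0$, Pringsheim's theorem shows that $\rho$ is a pole. Hence $\lambda_1=\rho$ and $\delta G(z)\to+\infty$ as $z\downarrow\rho$. Since $\sum_{t>N}z^{-t}g(t+i)=z^iG(z)+O(1)$, we have for every $N$

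$$\frac1{\delta G(z)}\sum_{t>N}z^{-t}v_t\longrightarrow\delta e(\rho)\qquad(z\downarrow\rho).$$

Taking $N=\max I$ gives $\varepsilon\delta\,|v_I\ e(\rho)|\ge0$.

If $\rho=0$, then $v_n=g(n)e(0)\ne0$ and $v_t=0$ for $t>n$. So $|v_I\ e(0)|$ vanishes if $\max I\ge n$, and equals $\varepsilon[I,n]/g(n)$ otherwise. In both cases (3) finishes the proof. ∎

Reversing this step is harder. We begin with three facts that need no Hankel structure.

**Lemma 3.** *Let $x_i\in\mathbb R^k$ with $k\ge2$.*

*(a) Suppose that all brackets are nonnegative. Let $K$ be a $(k-1)$-set with $i<\min K$, $\max K<j$, $[K,i]>0$ and $[K,j]>0$. If $x_l\ne0$ and either $l<i$ or $l>j$, then $[K,l]>0$.*

*(b) Let the index set be $\mathbb Z_{\ge1}$. If all brackets are nonnegative and the consecutive ones are positive, then all are positive.*

*(c) Let the index set be $J\cup\{\infty\}$, where $J=(\alpha:\beta)$ and $x_\infty\ne0$. Suppose that a bracket is nonnegative whenever it contains $\infty$, omits $\alpha$, or omits $\beta$. If $x_{J\setminus\alpha}$ and $x_{J\setminus\beta}$ both have rank $k$, then all brackets are nonnegative.*

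*Proof.* (a) Otherwise $x_l=\sum_{h\in K}\gamma_hx_h$ with some $\gamma_h\neq0$. Then $[K\setminus h,l,i]=\pm\gamma_h[K,i]$ and $[K\setminus h,l,j]=\pm\gamma_h[K,j]$. The two signs are opposite, because exactly one of $i,j$ lies between $l$ and $h$. So one of these brackets is negative, a contradiction.

(b) We use induction on $\beta-\alpha$, where $\alpha=\min I$ and $\beta=\max I$. Put $K=I\setminus\{\alpha,\beta\}$. If $I$ is not an interval, pick $j\in(\alpha:\beta)\setminus I$. By induction, $\langle\alpha,j\rangle>0$ and $\langle j,\beta\rangle>0$. The columns indexed by $K\cup\{\beta\}$ are thus independent, and the columns after $\beta$ span $\mathbb R^k$. Hence $\langle\beta,l\rangle>0$ for some $l>\beta$. By (1),

$$\langle\alpha,\beta\rangle\langle j,l\rangle\ge\langle\alpha,j\rangle\langle\beta,l\rangle>0.$$

(c) Suppose that $\langle\alpha,\beta\rangle=[K,\alpha,\beta]<0$. By the rank assumptions, there are $i_1,i_2\in(\alpha+1:\beta-1)\setminus K$ with $\langle\alpha,i_1\rangle>0$ and $\langle i_2,\beta\rangle>0$. For $j\in\{i_1,i_2\}$, relation (1) reads

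$$\langle\alpha,\beta\rangle\langle j,\infty\rangle=\langle\alpha,j\rangle\langle\beta,\infty\rangle+\langle\alpha,\infty\rangle\langle j,\beta\rangle.$$

The left side is nonpositive and both terms on the right are nonnegative, so these terms vanish. Hence $\langle\alpha,\infty\rangle=\langle\beta,\infty\rangle=0$, which means that $x_\infty$ is a combination of the columns of $x_K$. Let $h\in K$ have a nonzero coefficient in it.

For $i<h<j$ in $J\setminus K$, we then have

$$0\le[K\setminus h,i,j,\infty]=\gamma\langle i,j\rangle,$$

with $\gamma\ne0$ independent of $i,j$. The pair $(\alpha,\beta)$ gives $\gamma<0$, so $\langle i,j\rangle\le0$ whenever $i<h<j$. It follows that $i_1<h<i_2$ and $\langle\alpha,i_2\rangle=\langle i_1,i_2\rangle=0$. Now (1), applied to $\alpha<i_1<i_2<\beta$, gives $\langle\alpha,i_1\rangle\langle i_2,\beta\rangle=0$, a contradiction. ∎

The rank-deficient case is where the Hankel structure enters. For $\deg q<k\le\ell$, let $T_{\ell,k}(q)\in\mathbb R^{\ell\times(\ell-k+1)}$ have as columns the coefficient vectors of $z^iq(-z)$, $i\in(0:\ell-k)$.

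Suppose that $L$ is an interval with $\ell\ge k$ elements and that $v_L$ spans the hyperplane $q^\perp$. Then $q(\sigma)g$ vanishes on $L$, so $\sum_iq_iv_{t+i}=0$ whenever $(t:t+k-1)\subset L$. These $\ell-k+1$ relations are independent, and therefore form a basis of $\ker v_L$. Write $v_L=UY$, where $U$ is a basis matrix of $q^\perp$, and apply (2) to $Y$. This gives $\gamma\ne0$ with

$$|\,v_I\ x\,|=\gamma\,\big|T_{\ell,k}(q)_{L\setminus I}\big|\;q^{\mathsf T}x\tag{4}$$

for all $(k-1)$-sets $I\subset L$ and all $x\in\mathbb R^k$. The rows of $T_{\ell,k}(q)$ are labelled by $L$.

**Lemma 4.** *In this situation, let $k\ge2$ and $\lambda\ge0$, and let $V_{k-1}(f)$ be $(k-1)$-sign consistent, where $f=(\sigma-\lambda)g$. If $q^{\mathsf T}v_j\ne0$ for some $j\notin L$, then the maximal minors of $T_{\ell,k}(q)$ share a sign.*

*Proof.* If $q(\lambda)\ne0$, take $x=e(\lambda)$ in (4) and use (3).

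Otherwise $q=(z-\lambda)\hat q$ and $\hat q^{\mathsf T}w_t=q^{\mathsf T}v_t$. The surjection $\mathbb R^k\to\mathbb R^{k-1}$ that sends $v_t$ to $w_t$ maps $q^\perp$ onto $\hat q^\perp$. Thus $w_L$ spans $\hat q^\perp$, and $\hat q^{\mathsf T}w_j\neq0$. Since $j$ lies on one side of $L$, formula (4) for $f$ with $x=w_j$ shows that the maximal minors of $T_{\ell,k-1}(\hat q)$ share a sign.

The same holds for $T_{\ell-1,k-1}(\hat q)$. Indeed, border a nonzero maximal minor of this matrix by the last column of $T_{\ell,k-1}(\hat q)$ and by the row of that column's last nonzero entry. This gives a maximal minor of $T_{\ell,k-1}(\hat q)$, equal to the original one times the leading coefficient of $\hat q(-z)$.

Finally, $T_{\ell,k}(q)=-P\,T_{\ell-1,k-1}(\hat q)$, where $P$ represents multiplication by $z+\lambda$. The matrix $P$ is bidiagonal and nonnegative, so all its minors are nonnegative. The claim follows from Cauchy–Binet. ∎

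We can now locate every failure of sign consistency.

**Proposition 3.** *Let $k\ge2$, $\lambda\ge0$ and $f=(\sigma-\lambda)g$. Suppose that $V_{k-1}(f)$ is $(k-1)$-sign consistent and $\varepsilon D(t)\ge0$ for all $t$, but that some bracket of $V_k(g)$ is negative. Then there are indices $1\le s\le t-2$ and a polynomial $p$ with $\deg p\le k-2$ such that, for $y=p(\sigma)g$:*

1. *$y$ vanishes on $(s+1:t+k-2)$, while $y(s)\neq0$ and $y(t+k-1)\ne0$.*
2. *$\varepsilon M(s,t)<0<\varepsilon D(t)$, and there is $\kappa\ne0$ with $M(i,t)=\kappa y(i)$ for all $i<t$. In particular, $D(t-1)=0$.*
3. *$\lambda p(\lambda)=0$.*

*Proof.* Let $J=(\alpha:\beta)$ be a shortest interval containing a negative bracket. Then $\ell=\beta-\alpha\ge k$. Choose $v_\infty=\pm e(\lambda)$ as after (3). By Lemma 3(c), removing a suitable endpoint of $J$ leaves columns that span only a hyperplane. Every nonzero bracket in $J$ contains that endpoint. By (4) and Lemma 4, all these brackets have the same sign, and so they are negative. By minimality of $J$, each of them contains both $\alpha$ and $\beta$.

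In particular, the columns indexed by $L=(\alpha:\beta-1)$ span a hyperplane $q^\perp$, and $q^{\mathsf T}v_\beta\ne0$. Write $q=z^\mu p$ with $p(0)\ne0$, and set

$$s=\alpha+\mu-1,\qquad t=\beta+\mu-k+1.$$

Then $t-s\ge2$. Since $q^{\mathsf T}v_i=y(i+\mu)$, the sequence $y$ vanishes on $(s+1:t+k-2)$ and $y(t+k-1)\ne0$.

For $j\in(0:\mu)$, define

$$I_j=(s-j+1:s)\cup(t:t+k-j-2),\qquad N_j=[I_j,\ t+k-j-1].$$

The rows of $T_{\ell,k}(q)$ labelled by $L\setminus I_\mu=(s+1:t-1)$ form a triangular matrix with diagonal entries $\pm p(0)$. By (4), $N_\mu=[I_\mu,\beta]\ne0$, and hence $N_\mu<0$. As $N_0=\varepsilon D(t)\ge0$, we have $\mu\ge1$. Consequently $s\ge1$ and $\deg p\le k-2$.

The polynomial $z^jp$ has degree less than $k$ and is orthogonal to the $k-1$ columns of $v_{I_j}$. Therefore

$$\varepsilon\,|\,v_{I_j}\ x\,|=\kappa_j\,(z^jp)^{\mathsf T}x\qquad(x\in\mathbb R^k)\tag{5}$$

for some $\kappa_j\in\mathbb R$. Inserting $x=v_{t+k-j-1}$ and, for $j<\mu$, $x=v_{s-j}$ gives

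$$N_j=\kappa_j\,y(t+k-1),\qquad N_{j+1}=(-1)^{k-1}\kappa_j\,y(s).$$

So the $N_j$ form a geometric progression:

$$N_j=N_0\theta^j,\qquad\theta=(-1)^{k-1}y(s)/y(t+k-1).$$

From $N_\mu<0\le N_0$ we obtain $N_0>0$ and $\theta<0$. Hence $y(s)\ne0$ and $\varepsilon M(s,t)=N_1<0$. Together with (5) for $j=0$, this proves items 1 and 2.

It also shows that $\kappa_0\kappa_1<0$. Since (5) gives

$$0\le[I_0,\infty]\,[I_1,\infty]=\kappa_0\kappa_1\,\lambda\,p(\lambda)^2,$$

item 3 follows. ∎

We now iterate. Assume that $\lambda_1,\dots,\lambda_{k-1}$ are real, and define

$$g_r=\prod_{i=1}^{k-r}(\sigma-\lambda_i)\,g,\qquad r\in(1:k).$$

The sequence $(\sigma-\lambda)g$ has transfer function $(z-\lambda)G(z)-g(1)$. Thus $g_r$ has order $n_r=n-k+r$ and poles $\lambda_{k-r+1},\dots,\lambda_n$. Let $(A_r,b_r,c_r)$ be any minimal realization of $g_r$. Let $M_r$ and $D_r$ denote the $r$-minors $M$ and $D$ of $V_r(g_r)$.

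Let $B_r$ be the matrix with columns

$$\big[\,b_r\ \ A_r^{d}\,\mathcal C^{r-1}(A_r,b_r)\,\big]_{[r]},\qquad d\in(1:n-k+1).$$

We define the *deflated compound systems*

$$\Big((A_r)_{[r]},\ B_r,\ \varepsilon_r\,\mathcal O^r(A_r,c_r)_{[r]}\Big),\qquad\varepsilon_r\in\{\pm1\}.\tag{6}$$

By Cauchy–Binet, the impulse response of (6) from input $d$ is $t\mapsto\varepsilon_rM_r(t,t+d)$. The first input gives $\varepsilon_rD_r$, the response of the consecutive compound system of $g_r$. Our main result follows.

**Theorem 1.** *Let $(A,b,c)$ be minimal of order $n$, with impulse response $g$, and let $1\le k\le n$. The following are equivalent:*

1. *$\mathcal H_g$ is $(k-1)$-variation bounding.*
2. *$\mathcal H_g$ is $k$-sign consistent.*
3. *The poles $\lambda_1,\dots,\lambda_{k-1}$ are real and nonnegative, and for each $r\in(1:k)$ the system (6) is externally positive for some sign $\varepsilon_r$.*

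*Proof.* Items 1 and 2 are equivalent by Lemma 1 and Proposition 2. If they hold, repeated use of Lemma 2 shows that $\lambda_1,\dots,\lambda_k\ge0$ and that each $V_r(g_r)$ is $r$-sign consistent. This implies item 3.

Assume item 3. We show by induction that $V_r(g_r)$ is $r$-sign consistent with sign $\varepsilon_r$. For $r=1$, this is the inequality $\varepsilon_1D_1=\varepsilon_1g_1\ge0$. Suppose that the claim holds for $r-1$ and fails for $r$. Proposition 3, applied to $g_r$ and $\lambda=\lambda_{k-r+1}$, gives $s$, $t$ and $y$ with $\varepsilon_rM_r(s,t)<0$.

The sequence $y$ satisfies a monic recurrence of order $n_r$, and it has $t-s+r-2$ consecutive zeros followed by a nonzero value. Hence $t-s+r-2\le n_r-1$, that is, $t-s\le n-k+1$. This contradicts the external positivity of (6) from input $t-s$. The case $r=k$ and Proposition 2 give item 2. ∎

The orders of the systems (6) add up to

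$$\sum_{r=1}^k\binom{n-k+r}{r}=\binom{n+1}{k}-1,$$

whereas the realizations in [8] have total order $\sum_{r=1}^k\binom nr$. For $k=n-1$, these numbers are $\binom{n+1}{2}-1$ and $2^n-2$.

The additional inputs can usually be replaced by one scalar test per level. For $r\ge3$, let $s_r$ be the index of the first nonzero column of $V_{r-1}(g_{r-1})$. The sequence $t\mapsto M_r(s_r,s_r+t)$ is the impulse response of a single-input system of order $\binom{n_r}{r-1}$. Up to sign, it is the generalized compound system of [8] with one fixed column, formed for $(A_r,A_r^{s_r-1}b_r,c_r)$.

**Corollary 1.** *Let $2\le k\le n$ and $\lambda_1,\dots,\lambda_{k-1}>0$. Then $\mathcal H_g$ is $(k-1)$-variation bounding if and only if there are signs $\varepsilon_r$ such that the following $2k-2$ impulse responses are nonnegative for all $t\geq1$:*

$$\varepsilon_rD_r(t),\quad r\in(1:k),\qquad\qquad\varepsilon_rM_r(s_r,s_r+t),\quad r\in(3:k).$$

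*Proof.* Necessity follows as in Theorem 1. For sufficiency, suppose that the induction in that proof fails at level $r$, and take $s,t,p,y$ from Proposition 3. As $\lambda=\lambda_{k-r+1}>0$, we have $p=(z-\lambda)\hat p$, which forces $r\ge3$. With $w_i$ the columns of $V_{r-1}(g_{r-1})$, we have $y(i)=\hat p^{\mathsf T}w_i$. In particular, $s_r\le s$.

Since $D_r(t)\ne0$, the vectors $w_t,\dots,w_{t+r-2}$ have rank at least $r-2$. They lie in $\hat p^\perp$, so some $w_K$ with $K\subset(t:t+r-2)$ is a basis of this hyperplane. Then $|w_i\ w_K|$ is a fixed nonzero multiple of $y(i)$.

If $s_r<s$, Lemma 3(a) with $i=s$, $j=t+r-1$ and $l=s_r$ gives $y(s_r)y(s)>0$. This inequality is trivial if $s_r=s$. By item 2 of Proposition 3, $\varepsilon_rM_r(s_r,t)<0$, a contradiction. ∎

If $\lambda_{k-r+1}=0$, then $g_r$ has finite support and (6) amounts to finitely many inequalities. The proof works level by level, so for $k\ge2$ at most $2k-2$ scalar tests ever extend over an infinite horizon. The strict property needs only $k$ such tests.

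**Corollary 2.** *Let $1\le k\le n$. Then $\mathcal H_g$ is strictly $(k-1)$-variation bounding if and only if $\lambda_1,\dots,\lambda_{k-1}$ are real and nonnegative and there are signs $\varepsilon_r$ such that, for all $r\in(1:k)$,*

$$\varepsilon_rD_r(t)>0\quad(t>k-r),\qquad\qquad\varepsilon_rM_r(s,t)\ge0\quad(1\le s<t\le k-r+1).$$

*Proof.* The case $k=1$ is Lemma 1, so let $k\geq2$. The stated conditions give $\varepsilon_rD_r\ge0$. A failure at level $r$ would produce $\varepsilon_rM_r(s,t)<0$ with $D_r(t-1)=0$. Then $t\le k-r+1$, which is excluded. So $V_k(g)$ is $k$-sign consistent, and strictly so by Lemma 3(b).

Conversely, let $V_k(g)$ be strictly $k$-sign consistent. By Lemma 2, it remains to show that the $r$-minors of $V_r(g_r)$ with all column indices above $k-r$ are nonzero. This holds for $r=k$. Suppose that it holds for some $r\ge2$, and let $K$ be an $(r-1)$-set with $\min K>k-r+1$. Lemma 3(a), with $i=k-r+1$, $j=\max K+1$ and $l=\infty$, gives $[K,\infty]>0$. By (3), the claim holds for $r-1$. ∎

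### A. Toeplitz Operator

Put $g(t)=0$ for $t\le0$. The Toeplitz operator $(\mathcal T_gu)(t)=\sum_{\tau=0}^tg(t-\tau)u(\tau)$ always has vanishing minors. Theorem 1 applies to it through a delay.

**Corollary 3.** *Let $g\ne0$, $k\ge1$ and $\tilde g(t)=g(t-k+1)$. Then $\tilde g$ has order at least $k$, and $\mathcal T_g$ is $(k-1)$-variation bounding if and only if $\mathcal H_{\tilde g}$ is.*

*Proof.* The first $k$ columns of $V_k(\tilde g)$ that follow its leading zero columns form a nonsingular anti-triangular matrix. So $\tilde g$ has order at least $k$. Inputs supported on $(0:k-1)$ generate all outputs $\xi^{\mathsf T}V_k(\tilde g)$, so necessity follows from Proposition 1 and Lemma 1.

Conversely, a longer delay $N\ge k-1$ only adds leading zero columns to $V_k(\tilde g)$. By Lemma 1, $\mathcal H_{g(\cdot-N)}$ is $(k-1)$-variation bounding. Up to time shifts, this operator agrees with $\mathcal T_g$ on inputs supported in $(0:N)$, and $N$ is arbitrary. ∎

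### B. Pole Configuration

Let $m_\omega$ be the multiplicity of the pole $\omega$. We need an expansion of Hankel determinants of a kind that goes back to Hadamard [13].

**Lemma 5.** *For all large $t$,*

$$|H_g(t,r,r)|=\sum_jQ_j(t)\prod_{\omega\ne0}\omega^{j_\omega t},$$

*where $j=(j_\omega)$ runs over the integer tuples with $0\le j_\omega\le m_\omega$ and $\sum_{\omega\neq0} j_\omega=r$. Each $Q_j$ is a polynomial of exact degree $\sum_\omega j_\omega(m_\omega-j_\omega)$. It is homogeneous of degree $j_\omega$ in the principal part of $G$ at $\omega$.*

*Proof.* For large $t$, $g(t)$ is the sum of the residues of $z^{t-1}G(z)$ at the nonzero poles. By Andréief's identity,

$$|H_g(t,r,r)|=\frac1{r!}\oint\!\cdots\!\oint\prod_{a<a'}(z_a-z_{a'})^2\prod_{a=1}^rz_a^{t-1}G(z_a)\frac{dz_a}{2\pi\mathrm i},$$

where each contour consists of small circles around these poles. Collecting the terms in which $j_\omega$ variables encircle $\omega$ gives the stated form and the homogeneity. Terms with $j_\omega>m_\omega$ vanish, since every monomial of the Vandermonde determinant in the variables $z_a-\omega$ then cancels a pole.

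Now substitute $z_a=\omega(1+x_a/t)$ with $|x_a|=1$. As $t\to\infty$, the quantity $Q_j(t)\,t^{-\sum j_\omega(m_\omega-j_\omega)}$ tends to a nonzero multiple of

$$\prod_\omega\det\Big(\frac1{(m_\omega-1-a-a')!}\Big)_{a,a'=0}^{j_\omega-1},$$

where $1/l!=0$ for $l<0$. Multiplying row $a$ by $(m_\omega-1-a)!$ turns each factor into a Vandermonde determinant with distinct nodes. So the limit is nonzero. ∎

**Theorem 2.** *Let $\lambda_1,\dots,\lambda_n$ be closed under conjugation and ordered as in Section II-D. Let $1\le k\le n$, and let $\nu$ be the number of $i\le k$ with $\lambda_i=\lambda_k$. These numbers are the poles of some minimal system with $(k-1)$-variation bounding Hankel operator if and only if*

1. *$\lambda_1,\dots,\lambda_k$ are real and nonnegative, and*
2. *$m_\omega\le m_{\lambda_k}-2(\nu-1)$ for every $\omega\ne\lambda_k$ in the list with $|\omega|=\lambda_k$.*

*The strict property is attainable if and only if, in addition, $\lambda_k>0$.*

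*Proof.* Put $\rho=\lambda_k$. In Lemma 5, raising $j_\omega$ from $0$ in unit steps adds the *increments* $m_\omega-1,\ m_\omega-3,\dots$ to the degree. For $r\le\nu$, the pole $\rho$ of $g_r$ has multiplicity $m_\rho-\nu+r$, so its $r$-th increment is $m_\rho-\nu-r+1$.

*Necessity.* Item 1 was shown in the proof of Theorem 1. In the strict case, $g_1$ has infinite support by Corollary 2, so $\rho>0$.

Suppose that item 2 fails. Then $\rho>0$. Let $m^*$ be the largest multiplicity of the other poles of modulus $\rho$. Take the least $r\ge1$ with $m_\rho-\nu-r+1<m^*-1$. By assumption, $r\le\nu$. If $r>1$, the $(r-1)$-th increment at $\rho$ for $g_r$ equals $m^*$.

Hence the fastest growing terms of $D_r$ are exactly those with $j_\rho=r-1$ and $j_\omega=1$ for one $\omega\neq\rho$ of modulus $\rho$ and multiplicity $m^*$. For some $d$,

$$D_r(t)=t^d\rho^{rt}\Big(\sum_\omega\gamma_\omega(\omega/\rho)^t+o(1)\Big),\qquad\gamma_\omega\ne0.$$

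The sum is real and bounded, with Cesàro mean zero and positive mean square. Its upper limit is therefore positive and its lower limit negative. Thus $D_r$ takes both signs, contradicting Theorem 1.

*Sufficiency for $\rho=0$.* All $\lambda_i$ are nonnegative. Take $G(z)=(z+1)^{n-1}/\prod_i(z-\lambda_i)$. The Toeplitz matrix of $g$ has only nonnegative minors [14]. Every Hankel $k$-minor is one of these with its columns reversed, so $\mathcal H_g$ is $k$-sign consistent.

*Sufficiency for $\rho>0$.* Take real strictly proper functions $G_+$ and $G_-$ as follows. The poles of $G_+$ are the real numbers $\geq\rho$ in the list, and those of $G_-$ are the other nonzero numbers, all with the prescribed multiplicities. Put $G=G_++\eta G_-$.

The terms of $D_r$ with the largest exponential growth use all poles of $g_r$ above $\rho$ and $\nu'=\min(r,\nu)$ poles of modulus $\rho$. The $\nu'$-th increment at $\rho$ is

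$$m_\rho-\nu-\nu'+1\ \ge\ m_\rho-2\nu+1.$$

By item 2, it is at least $m_\omega-1$ for every other pole $\omega$ of modulus $\rho$. So the term with $j_\rho=\nu'$ has maximal degree among these terms. It does not depend on $\eta$, while the others have coefficients of size $O(\eta)$. For a fixed small $\eta\neq0$, there is thus an $N$ such that each $D_r(t)$ has a constant strict sign for $t>N$.

Replace $g$ by $\sigma^Ng$, which has the same poles. If zero occurs in the list with multiplicity $m_0$, add a small nonzero multiple of $z^{-m_0}$ to the transfer function. This perturbs only finitely many values $D_r(t)$. Each $D_r$ now has a constant strict sign for all $t\ge1$. By Proposition 3, no level of the induction in Theorem 1 can fail. By Lemma 3(b), which is not needed for $k=1$, and Lemma 1, $\mathcal H_g$ is strictly $(k-1)$-variation bounding. ∎

Theorem 2 contains the pole restriction that [8] proves for $k=2$ under $\lambda_1\neq\lambda_2\neq\lambda_3$. It shows, for instance, that the poles $1,1,1,-1$ are admissible for $k=2$, while $1,1,-1$ are not.

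## IV. EXAMPLES

Multiplying any of the following responses by $2^{-t}$ makes the system stable and changes the sign of no minor.

**Example 1.** Strictness cannot be dropped from the theorem of [8]. Let $k=2$, and let $g$ repeat the pattern $1,-1,-1$. The generalized compound systems of [8] have the impulse responses $-M(1,t+1)$ and $-D(t)$. Here $-M(1,t)=-g(t)-g(t+1)\in\{0,2\}$, and $-D$ repeats $2,2,0$. Both systems are externally positive, yet $g$ changes sign infinitely often. Theorem 1 rejects this system, because $g_1=(\sigma-1)g$ repeats $-2,0,2$.

**Example 2.** Let $k=2$ and $g=(-1,0,0,0,1,2,3,\dots)$, with poles $1,1,0,0,0$. Then

$$g_1=(1,0,0,1,1,\dots)\ge0,\qquad D_2=(0,0,0,-1,-1,\dots)\le0.$$

By Corollary 1, $\mathcal H_g$ is $1$-variation bounding. Since $D_2(1)=0$ and $g$ changes sign, neither the theorem nor the sufficient conditions of [8] certify this.

**Example 3.** For $k\geq3$, the first inputs of (6) alone do not suffice in general. Let $k=3$ and $g=(2,1,1,1,1,2,4,7,11,\dots)$, so that $g_2=(\sigma-1)g$ is the response of Example 2. Then $D_3=(0,0,-1,-1,\dots)$, and all three consecutive tests are passed with $\varepsilon_3=-1$. However, $M_3(1,3)=1$. This is the situation of Proposition 3 with $p=z-1$, $s=1$ and $t=3$. Indeed, the input $(-2,5,-2)$ has two sign changes, while its output $(-1,1,1,-1,0,2,\dots)$ has three.

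## V. CONCLUSION

For every minimal single-input single-output system of order $n$ and every $k\le n$, we have expressed $(k-1)$-variation bounding of the Hankel operator by a sign condition on the dominant poles and the external positivity of $k$ deflated compound systems. The criterion allows vanishing minors, repeated poles and finite impulse responses, and it transfers to the Toeplitz operator. We have also determined all admissible pole configurations.

As in [8], deciding external positivity remains a separate task. Our construction additionally uses the exact values of the $k-1$ dominant poles. Whether $k$ single-input systems of comparable order suffice in the non-strict case for $k\ge3$ remains open.
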